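# Compression with Wasserstein Distortion at All Rates: Scaling Laws for Continuous Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distortion compares two signals through the distributions of their features, pooled over windows of width $\sigma$. We study its distortion-rate function under quadratic cost. The sources are stationary mixing Markov fields whose conditional densities on a cube are bounded above and below, and the features are bi-Lipschitz functions of a finite patch. For smooth, compactly supported windows, we determine the function to within constant factors, uniformly over all rates and all $\sigma\ge1$. For the two-sided geometric window, we do so up to one nat per sample, and to within a factor polynomial in the rate beyond that. Between realism and fidelity we find a regime in which it is best, to this accuracy, to describe individual features precisely and their positions coarsely. The regime ends at an explicit rate proportional to $\log\sigma$.

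## I. Introduction

Rate-distortion theory [1] traditionally judges a reconstruction by how closely each of its samples matches the source. More recent work adds the requirement of *realism*, under which the reconstruction should also be distributed like the source [2], [3]. *Wasserstein distortion*, due to Qiu, Wagner, Ballé, and Theis [4], places both requirements on one scale. Following summary-statistic models of peripheral vision [5], [6], it forms a weighted distribution of the features near each location and compares these distributions by optimal transport. A narrow pooling window enforces fidelity, while a wide one permits a texture to be resampled. Codecs optimized for an approximation of this measure have performed very well with human raters [7].

Qiu and Wagner [8] began the information-theoretic study of the measure. They proved that it tends to a fidelity measure as the pooling width $\sigma$ tends to zero, and to a realism measure as $\sigma\to\infty$. For i.i.d. finite-alphabet sequences with single-sample features, they showed that rate $\sigma^\alpha$ and distortion $\sigma^\beta$ are achievable if $\beta>-1/2$, or if $-1<\alpha<0$ and $\alpha+\beta>-3/2$. They also gave a converse for $\alpha<-2$.

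On a finite alphabet, transport cost is comparable to total variation, so the geometry of the features plays no role. In applications, the features are real vectors computed from overlapping patches of an image with memory. For such sources one would like to know how many bits pooling saves, what those bits should describe, and at what rate the savings end.

We answer these questions for continuous-valued Markov fields satisfying the density and mixing conditions of Section II, with features that are bi-Lipschitz functions of a patch. The simplest case is a real-valued sequence with single-sample features, a smooth compactly supported window, and $\sigma\ge2$. The optimal distortion at $R$ nats per sample is then as follows, up to constant factors.

| Regime | Rate | Distortion | An order-optimal code sends |
|---|---|---|---|
| Realism | $R\le1/\sigma$ | $1/\sigma$ | nothing |
| Summary statistics | $1/\sigma\le R\le1$ | $1/(\sigma^2R)$ | pooled statistics |
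| Crowding | $1\le R\le\frac32\log\sigma$ | $\sigma^{-2}e^{-2R/3}$ | features with coarse positions, plus statistics |
| Fidelity | $R\ge\frac32\log\sigma$ | $e^{-2R}$ | the samples |

In the third regime each bit buys 2 dB instead of the usual 6 dB. We name it after visual crowding, in which features are seen but their arrangement is lost [5]. Theorems III.1 and III.2 give the corresponding laws for every spatial dimension and patch shape. They also cover the geometric window of [8], with a gap polynomial in $R$ when $R\ge1$. One consequence is that once the features have three or more dimensions, rates below one nat improve on rate zero by at most a constant factor.

Apart from [8], the closest work concerns the compression of unordered data, by Varshney and Goyal [9] and by Koliander, Schuhmacher, and Hlawatsch [10]. There the order within a block is irrelevant, and [9] observes zero-rate distortions of order $1/n$ for $n$ scalars. Here the windows overlap and weight positions unequally, so the amount of order to retain is part of the problem.

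Our zero-rate orders are the classical ones of random matching [11], and the low-rate converse uses the theorem of Ajtai, Komlós, and Tusnády. The comparison of transport cost with a negative Sobolev norm comes from [12]–[14]. We need a version for two nearly equal atomic measures, which we obtain with a monotonicity argument of the kind used in [15], [16]. Posterior sampling is used as in [2], [3]. Our second scheme builds on the random permutation scheme of [8]. The treatment of overlapping patches is related in spirit to shotgun assembly [17].

Section II sets up the model and Section III states the results. Section IV gives two achievable schemes and two converses. The transport inequality is proved in the Appendix.

## II. Wasserstein Distortion

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a sample or feature, the maximum norm of an integer vector or frequency, and the size or volume of a set. Fix a constant $K\ge1$.

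The source $\mathbf X=\{X_n\}_{n\in\mathbb Z^s}$ is a stationary field with values in $[0,1]^d$ that satisfies the following.

- **S.1** Given all other samples, $X_0$ has a conditional density on $[0,1]^d$ with values in $[1/K,K]$.
- **S.2** For every finite $B$, the conditional law of $X_B$ given $X_{B^c}$ depends only on the samples within distance $K$ of $B$.
- **S.3** For every finite $B$, $\ \sum_n\sup_{|f|,|g|\le1}|\mathrm{Cov}(f(X_B),g(X_{B+n}))|<\infty$.

Examples are i.i.d. fields and stationary Markov chains whose densities or transition densities are bounded above and away from zero. So are Gibbs fields with bounded, translation-invariant, finite-range interactions that satisfy Dobrushin's condition [18, Ch. 8].

Fix a finite nonempty $A\subset\mathbb Z^s$. The feature at $n$ is the patch
$$Z_n=(X_{n+a})_{a\in A}\in[0,1]^m,\qquad m=d|A|.$$
Section IV-E extends the results to bi-Lipschitz functions of the patch.

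For $\sigma\ge1$, let $q_\sigma$ be a PMF on $\mathbb Z$ with Fourier transform $\hat q_\sigma$. We always assume:

- **Q.1** $q_\sigma(u)$ is symmetric and nonincreasing in $|u|$.
- **Q.2** $q_\sigma(u)\le K\sigma^{-1}e^{-|u|/(K\sigma)}$.
- **Q.3** $|\hat q_\sigma(\omega)|\le K(1+\sigma|\omega|)^{-2}$ for $|\omega|\le\pi$.

These hold for the two-sided geometric PMF $q_\sigma(u)\propto e^{-|u|/\sigma}$ used in [4], [8]. We call the window *smooth and compactly supported* if, in addition:

- **Q.4** $q_\sigma(u)=0$ for $|u|>K\sigma$, and Q.3 holds with exponent $-3$.

An example is the threefold convolution of the uniform PMF on $\{-\lceil\sigma\rceil,\dots,\lceil\sigma\rceil\}$.

The pooling PMF on $\mathbb Z^s$ is $q(n)=\prod_{a=1}^sq_\sigma(n_a)$, and the pooled measure at $n$ is
$$Y_n=\sum_iq(n-i)\,\delta_{Z_i}.\tag{1}$$
Hats and primes mark the same objects for other fields. Let $W_2$ be the Euclidean 2-Wasserstein distance [19]. The distortion over the cube $\Lambda=\{1,\dots,N\}^s$ is
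$$D_\Lambda(\mathbf X,\hat{\mathbf X})=\frac1{|\Lambda|}\sum_{n\in\Lambda}W_2^2(Y_n,\hat Y_n).\tag{2}$$

**Definition II.1.** An $(N,R,\Delta)$-code maps $X_\Lambda$ to a message $U$ taking at most $e^{R|\Lambda|}$ values, and maps $U$ to $\hat X_\Lambda\in([0,1]^d)^\Lambda$. When it is applied to each cube of the tiling of $\mathbb Z^s$ by translates of $\Lambda$, it must satisfy $\mathbb ED_\Lambda(\mathbf X,\hat{\mathbf X})\le\Delta$.

**Definition II.2.** The pair $(R,\Delta)$ is achievable if, for every $\varepsilon>0$, there are $(N,R+\varepsilon,\Delta+\varepsilon)$-codes with $N$ arbitrarily large. The distortion-rate function $D_\sigma(R)$ is the least $\Delta$ for which $(R,\Delta)$ is achievable.

Positive constants $c,C$ may change from line to line. They depend on the source, the features, and $K$, but never on $\sigma$, $R$, or $N$. We write $f\asymp g$ for $cg\le f\le Cg$.

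## III. From Realism to Fidelity

For $T\ge1$, define
$$F_m(T)=\begin{cases}T&m=1\\ \log(eT)&m=2\\ 1&m\ge3.\end{cases}\tag{3}$$

**Theorem III.1.** *Assume S.1–S.3 and Q.1–Q.3. For all $\sigma\ge1$ and $0\le R\le1$,*
$$D_\sigma(R)\asymp\sigma^{-2s/m}\,F_m\big(\min\{\sigma^s,1/R\}\big).\tag{4}$$

**Theorem III.2.** *Assume S.1–S.3 and Q.1–Q.3, and let $\sigma\ge1$ and $R\ge1$. Put $\Psi=\sigma^{-2s/m}e^{-2R/(m+2s)}$. If Q.4 holds, then*
$$D_\sigma(R)\asymp\min\{\Psi,\ e^{-2R/d}\}.\tag{5}$$
*Without Q.4,*
$$c\min\{R^{-2s/m}\Psi,\ e^{-2R/d}\}\le D_\sigma(R)\le C\min\{R\,\Psi,\ e^{-2R/d}\},\tag{6}$$
*and the factor $R$ on the right can be omitted if $m\ge2$.*

Substituting $R=\sigma^\alpha$ in (4) gives, for these sources, the whole of the convergence rate region defined in [8].

**Corollary III.3.** *Assume S.1–S.3 and Q.1–Q.3. For $\alpha\le0$, we have $D_\sigma(\sigma^\alpha)=\sigma^{\beta+o(1)}$ as $\sigma\to\infty$. Here $\beta=\min\{-s,-2s-\alpha\}$ if $m=1$, and $\beta=-2s/m$ if $m\ge2$.*

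Let $D_0(R)$ be the distortion-rate function under mean squared error. By S.1, the Shannon lower bound and scalar quantization give $D_0(R)\asymp e^{-2R/d}$. Dividing (5) and (6) by this locates the rate at which pooling stops changing the order of the distortion.

**Corollary III.4.** *Assume S.1–S.3 and Q.1–Q.4, and let*
$$R^*=\frac{sd\,(m+2s)}{m\,(m+2s-d)}\log\sigma,\qquad\zeta=\frac2d-\frac2{m+2s}.\tag{7}$$
*Then $D_\sigma(R)/D_0(R)\asymp\min\{1,e^{\zeta(R-R^*)}\}$ for $R\ge1$. Without Q.4, the upper and lower bounds each hold after shifting $R^*$ by $O(\log(2+R^*))$.*

Perfect realism does not change these orders. A randomized decoder can draw $\hat X_\Lambda$ from the law of $X_\Lambda$ given $U$. Each reconstructed block then has exactly the law of the source block, and the distortion grows asymptotically by a factor of at most four (Section IV-A).

We do not identify the constants or close the polynomial gap in (6). The hypotheses exclude finite alphabets, unbounded sources, and features from which the patch cannot be recovered.

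## IV. Rate-Distortion Analysis

### A. Preliminaries

From now on, $o(1)$ refers to $N\to\infty$ with all other parameters fixed. For variables indexed by sites, write $\overline{\mathbb E}V_i=|\Lambda|^{-1}\sum_{i\in\Lambda}\mathbb EV_i$.

A *cell* is a dyadic subcube of $[0,1]^m$, with boundaries assigned so that the cells of a given side form a partition. Let $h$ be the power of two with
$$\tfrac12\sigma^{-s/m}<h\le\sigma^{-s/m}.$$
This is the typical spacing between the features in one pooling region.

*1) The pooling PMF.* By Q.2, the range $u_0\le|u|\le C\sigma$ has $q_\sigma$-mass at least $1/2$ for every integer $0\le u_0\le\sigma/(8K)$. By Q.1, it follows that $q_\sigma(u_0)\ge c/\sigma$. Thus, for some $c_0>0$,
$$q(n)\ge c_0\sigma^{-s}\quad\text{whenever }|n|\le c_0\sigma.\tag{8}$$
The overlap $\Omega(v)=\sum_n\min\{q(n),q(n-v)\}$ satisfies
$$\Omega(v)\le Ce^{-c|v|/\sigma},\qquad c\min\{1,|v|/\sigma\}\le1-\Omega(v)\le C|v|/\sigma.\tag{9}$$
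The first bound follows from Q.2. For the others, note that $1-\Omega(v)$ is the total variation distance between $q$ and its shift by $v$. Each unit shift contributes at most $q_\sigma(0)\le K/\sigma$. Comparing marginal CDFs shows that the distance is at least the $q_\sigma$-mass of any $|v|$ consecutive integers.

*2) The source.* Translating $A$ does not affect $D_\sigma$, so let $0$ be its lexicographically last element. Write $Z_i=(Z_i^-,X_i)$, where $Z_i^-$ consists of $m-d$ coordinates from earlier samples. For $i\ne j$,
$$\mathbb P(|Z_i-Z_j|\le r)\le Cr^m,\qquad\mathbb P(|Z_i^--Z_j^-|\le r)\le Cr^{m-d}.\tag{10}$$
This holds even if the patches overlap. Indeed, suppose $i$ precedes $j$. By S.1, each $X_{j+a}$ lies within $r$ of $X_{i+a}$ with conditional probability at most $Cr^d$ given all earlier samples. Multiplying over $a$ in increasing order gives (10).

For nonnegative weights $w_i$, expanding the square and using (10) gives
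$$\mathbb E\sum_{Q\text{ of side }h}\Big(\sum_iw_i\mathbf 1_Q(Z_i)\Big)^2\le\|w\|_2^2+Ch^m\|w\|_1^2.\tag{11}$$
For real weights, S.3 gives
$$\mathrm{Var}\Big(\sum_iw_if(Z_i)\Big)\le C\|f\|_\infty^2\|w\|_2^2.\tag{12}$$

There are at least $c\sigma^s$ sites within $c_0\sigma$ of $n$ whose patches are disjoint. Each of these patches falls in a given cell $Q$ with conditional probability at least $K^{-|A|}|Q|$ given the others. By (8) and the Chernoff bound, there is a constant $\eta>0$ such that
$$\mathbb P\big(Y_n(Q)<\eta|Q|\big)\le e^{-c\sigma^s|Q|}.\tag{13}$$

*3) Codes and test channels.* Changing a field outside $\Lambda$ changes its pooled measures by $o(1)$ in total variation, on average over $n\in\Lambda$. Since features are bounded, $D_\Lambda$ changes by $o(1)$, uniformly over the fields. In the converses we may therefore pad $\hat X_\Lambda$ with zeros, which makes $\hat{\mathbf X}$ a function of $U$.

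A *posterior sample* $\mathbf X'$ is a conditionally independent copy of $\mathbf X$ given $U$. It has the law of $\mathbf X$. Since $D_\Lambda^{1/2}$ obeys the triangle inequality,
$$\mathbb ED_\Lambda(\mathbf X,\mathbf X')\le4\,\mathbb ED_\Lambda(\mathbf X,\hat{\mathbf X}).$$

**Lemma IV.1.** *Suppose that along a sequence $N\to\infty$ there are fields $\mathbf X'$ with $I(X_\Lambda;X'_\Lambda)\le(R+o(1))|\Lambda|$ and $\mathbb ED_\Lambda(\mathbf X,\mathbf X')\le\Delta+o(1)$. Then $(R,\Delta)$ is achievable.*

*Proof.* Fix a large $N$. By S.3, the successive blocks of side $N$ along the first axis form a stationary ergodic process. Give it the bounded single-letter distortion obtained by evaluating $D_\Lambda$ on zero-padded blocks.

The source coding theorem for stationary ergodic sources [1, Ch. 7] provides, for large $M$, codes for $M$ blocks whose rate and distortion exceed those of any given single-letter test channel by arbitrarily little. Apply it to the channel from $X_\Lambda$ to $X'_\Lambda$, and stack $M^{s-1}$ copies of the code to fill a cube of side $MN$. Removing the padding changes the distortion by $o(1)$. ∎

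*4) A transport inequality.* Let $\{\chi_j\}$, $j\in\{0,1,\dots\}^m$, be the orthonormal cosine basis on $[0,1]^m$. Let $\psi_j$ be obtained by averaging $\chi_j$ over each cell of side $h$, so that $|\psi_j|\le2^{m/2}$. Put $\mathcal J=\{j:0<|j|\le1/h\}$.

**Lemma IV.2.** *Let $\mu,\nu$ be probability measures on $[0,1]^m$. Call a cell $Q$ deficient if its side is at least $h$ and $\mu(Q)<\eta|Q|$. Define*
$$\mathcal E^2=\sum_{j\in\mathcal J}\frac1{|j|^2}\Big(\int\psi_j\,d(\mu-\nu)\Big)^2+h^{2-m}\sum_{Q\text{ of side }h}\big(|\mu-\nu|(Q)\big)^2,$$
$$\mathcal H^2=h^2+\sum_{Q\text{ deficient}}\mathrm{side}(Q)^2\,|Q|.$$
*Then $W_2^2(\mu,\nu)\le C(\mathcal E^2+\mathcal E\mathcal H)$, where $C$ depends only on $m$ and $\eta$.*

The proof is in the Appendix. The term linear in $\mathcal E$ reflects the fact that a small excess of mass at one atom must travel all the way to another atom.

### B. Achievability – Two Schemes

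Quantizing each coordinate uniformly to $\lfloor e^{R/d}\rfloor$ levels and coupling $Z_i$ with $\hat Z_i$ gives $D_\sigma(R)\le Ce^{-2R/d}$. The remaining upper bounds come from two test channels. Each produces a description $U$ and outputs a posterior sample $\mathbf X'$.

*Scheme 1 (pooled statistics).* For $n,i\in\Lambda$, let $a_n(i)=q(n-i)$. Set $\kappa=1$, $b=0$, and $[z]=z$, and let $U_0$ be constant.

*Scheme 2 (unordered features).* Choose an integer $1\le k\le\sigma$ and put $\kappa=k/\sigma$. Let $b$ be the power of two in $(h\sqrt\kappa/2,\,h\sqrt\kappa]$, and let $[z]$ be the center of the cell of side $b$ that contains $z$. Take $N$ divisible by $k$ and tile $\Lambda$ with boxes of side $k$. Let $U_0$ list, for each box, the multiset of the $[Z_i]$ with $i$ in that box. Let $a_n(i)$ be $q(n-i)$ minus its average over the box containing $i$.

In both schemes, for $j\in\mathcal J$ and $n\in\Lambda$, define
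$$S_j(n)=\frac1{|j|}\sum_{i\in\Lambda}a_n(i)\,\psi_j(Z_i).$$
The description $U$ consists of $U_0$ and all of the $S_j(n)$, each corrupted by independent Gaussian noise of variance $\theta=(\kappa hT)^2$. Here $T\ge1$ is a parameter.

We analyze the two schemes together. Let $\mu_n=\sum_iq(n-i)\delta_{[Z_i]}$, and form $\nu_n$ by replacing $[Z_i]$ with $[Z_i']$ for $i\in\Lambda$. Since $\mathbf X$ and $\mathbf X'$ yield the same $U_0$,
$$\mu_n-\nu_n=\sum_{i\in\Lambda}a_n(i)\big(\delta_{[Z_i]}-\delta_{[Z_i']}\big).\tag{14}$$

*The weights.* Frequency integrals are taken with respect to the uniform probability measure on $[-\pi,\pi]^s$. Put
$$\lambda(\omega)=|\hat q(\omega)|\min\{1/\kappa,\ 1+\sigma|\omega|\}.$$
We claim that for all $v\in\mathbb R^\Lambda$,
$$\|a_n\|_1\le C\kappa,\qquad\Big\|\sum_nv_na_n\Big\|_2^2\le C\kappa^2\int\lambda^2|\hat v|^2.\tag{15}$$
For Scheme 1 this is Parseval's identity. For Scheme 2, let $\Pi$ denote averaging over boxes. For $p=1,2$, Jensen's inequality gives
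$$\sum_{i\in\Lambda}|w(i)-\Pi w(i)|^p\le k^{-s}\sum_{|u|<k}\|w-w(\cdot+u)\|_p^p.$$
Taking $p=1$ and $w=q(n-\cdot)$ gives the first claim by (9). Taking $p=2$ and $w=q*v$ gives the second, because the difference operator on the right has a frequency response of modulus at most $C\min\{1,k|\omega|\}$.

Set $L=\log(e/\kappa)$ if $m=1$ and Q.4 is not assumed, and $L=1$ otherwise. We have
$$\lambda\le C,\qquad\int\lambda^{3/2}\le C\sigma^{-s},\qquad\text{and, if }m=1,\quad\int\lambda\le CL\sigma^{-s}.\tag{16}$$
The first two bounds hold because Q.3 gives $\lambda\le C\prod_a(1+\sigma|\omega_a|)^{-1}$. For the third, bound the minimum in $\lambda$ by $\sum_a\min\{1/\kappa,1+\sigma|\omega_a|\}$ and use
$$\int_0^\infty\frac{\min\{1/\kappa,1+u\}}{(1+u)^2}\,du=\log(e/\kappa).$$
Under Q.4 the denominator is $(1+u)^3$ and the integral is at most one. Note that (15) and (16) also give $\|a_n\|_2^2\le C\kappa^2\sigma^{-s}$.

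*The Gaussian channels.* Let $\Sigma_j$ be the covariance matrix of $S_j$, and let $G_j=\log\det(I+\Sigma_j/\theta)$. The noisy version of $S_j$ carries at most $G_j/2$ nats. The best linear estimate of $S_j$ from it has total mean squared error
$$\mathrm{tr}\,\theta\Sigma_j(\theta I+\Sigma_j)^{-1}\le\theta G_j.$$
Since $\mathbf X'$ is a posterior sample, $\mathbb E\|S_j-S_j'\|_2^2\le2\theta G_j$.

By (12) and (15), $\Sigma_j$ is dominated by the Toeplitz matrix with symbol $C\kappa^2\lambda^2/|j|^2$. Szegő's theorem, in its multilevel form [20], states that the normalized log-determinant of a Toeplitz matrix with continuous positive symbol $f$ tends to $\int\log f$. Hence
$$\frac1{|\Lambda|}\sum_{j\in\mathcal J}G_j\le C\,\mathcal I(T)+o(1),\qquad\mathcal I(T):=\sum_{j\in\mathcal J}\int\log\Big(1+\frac{\lambda^2}{T^2h^2|j|^2}\Big).$$
We next show that
$$T^2\,\mathcal I(T)\le C\min\{L\,F_m(T),\ F_m(\sigma^s)\}.\tag{17}$$
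Using $\log(1+x)\le x$ and (16), the left side is at most $Ch^{m-2}\sum_{\mathcal J}|j|^{-2}\le CF_m(\sigma^s)$. This also settles $m\ge3$.

Now put $a=\lambda/(Th)$. For $m=1$, use $\sum_{j\ge1}\log(1+a^2/j^2)\le\pi a$ and the last part of (16). For $m=2$,
$$\sum_{j\in\mathcal J}\log\Big(1+\frac{a^2}{|j|^2}\Big)\le3\int_0^{h^{-2}}\log\Big(1+\frac{a^2}u\Big)du\le3a^2\Big(1+\log\Big(1+\frac{T^2}{\lambda^2}\Big)\Big).$$
This is at most $Ch^{-2}T^{-2}\lambda^{3/2}\log(eT)$. Integrating and using (16) completes the proof of (17).

*The distortion.* Apply Lemma IV.2 to $\mu_n$ and $\nu_n$. Quantization does not move a feature out of its cell of side $h$. So (13) gives
$$\mathbb E\mathcal H_n^2\le h^2+\sum_{\text{dyadic }r\ge h}r^2e^{-c(r/h)^m}\le Ch^2.$$
By (14), the first sum in $\mathcal E_n^2$ equals $\sum_j(S_j(n)-S_j'(n))^2$. By (11) with $w_i=|a_n(i)|$, the second term in $\mathcal E_n^2$ has mean at most $C\kappa^2h^2$. Therefore
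$$\overline{\mathbb E}\,\mathcal E_n^2\le Ch^2B^2+o(1),\qquad B:=\kappa\sqrt{1+T^2\mathcal I(T)}.$$

Undoing the quantization costs at most $Cb^2$. Let $R_0$ be an upper bound on $H(U_0)/|\Lambda|$. By Cauchy–Schwarz and Lemmas IV.1 and IV.2, the pair
$$\Big(R_0+C\,\mathcal I(T),\ \ C\big(b^2+h^2B+h^2B^2\big)\Big)\tag{18}$$
is achievable.

*Proof of the upper bound in Theorem III.1.* Use Scheme 1, for which $R_0=0$, $L=1$, and $B\ge1$. Since $F_m(T)\le T$, the rate in (18) is at most $C/T$. The distortion is at most $Ch^2F_m(\min\{T,\sigma^s\})$. For $R>0$, take $T$ to be a large constant times $1/R$. For $R=0$, let $T\to\infty$. ∎

*Proof of the upper bounds in Theorem III.2.* Use Scheme 2 with $T=L$. By (17), $\mathcal I(T)\le C$ and $B\le C\kappa L\le C$. The number of possible multisets in a box is at most
$$\binom{k^s+b^{-m}}{k^s}\le\big[e\,(1+k^{-s}b^{-m})\big]^{k^s},$$
and $k^sb^m\asymp\kappa^{s+m/2}$. So (18) gives rate at most $(s+m/2)\log(1/\kappa)+C$ and distortion at most $C\kappa Lh^2$.

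Let $C_1$ be a large constant. For $1\le R\le C_1$, the claim follows from $D_\sigma(1)\le Ch^2$. For $R>C_1$, put $\kappa_0=e^{-2(R-C_1)/(m+2s)}$.

If $\kappa_0\sigma\ge1$, take $k=\lfloor\kappa_0\sigma\rfloor$. The rate is then at most $R$ and the distortion is at most $CL\Psi$, with $L\le CR$.

If $\kappa_0\sigma<1$, scalar quantization suffices, because
$$e^{-2R/d}\le e^{-2R/m}\le\kappa_0^{1+2s/m}\le\kappa_0\sigma^{-2s/m}\le C\Psi.\qquad∎$$

### C. Converse – High Rates

We first show that two copies of the source that are close in Wasserstein distortion must contain nearly the same features in nearby positions.

**Lemma IV.3.** *Let $\Delta>0$ satisfy $\epsilon:=\Delta/h^2\le1/e$. For a suitable constant $C_0\ge1$, put $\ell=C_0\sigma$ under Q.4, and $\ell=C_0\sigma\log(1/\epsilon)$ otherwise. Let*
$$b=\sqrt\Delta,\qquad k=\ell^{1+2s/m}\Delta.$$
*Suppose $N$ is sufficiently large, $\mathbf X'$ has the law of $\mathbf X$, and $\mathbb ED_\Lambda(\mathbf X,\mathbf X')\le\Delta$. Then there are a random set $\mathcal G\subset\Lambda$ and a random injection $\tau:\mathcal G\to\mathbb Z^s$ with $|\tau(i)-i|\le\ell$, such that $\overline{\mathbb E}\,\mathbf 1_{i\notin\mathcal G}\le C\epsilon^{1/8}$ and*
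$$\overline{\mathbb E}\,\mathbf 1_{i\in\mathcal G}\Big(\log^+\frac{|Z_i-Z'_{\tau(i)}|}b+\log^+\frac{|\tau(i)-i|}k\Big)\le C.\tag{19}$$

*Proof.* For each $n\in\mathbb Z^s$, choose measurably an optimal coupling of $Y_n$ and $Y_n'$. Let $\pi_n(i,j)$ be the mass that it moves from $Z_i$ to $Z_j'$, and let $p(i,j)=\sum_n\pi_n(i,j)$. The marginals of $\pi_n$ are $q(n-i)$ and $q(n-j)$, so
$$\sum_jp(i,j)=1,\qquad p(i,j)\le\Omega(i-j).\tag{20}$$
Define
$$\Gamma_i=\sum_jp(i,j)|Z_i-Z_j'|^2,\qquad\Theta_i=\sum_{j:|j-i|>\ell}\Omega(i-j)\mathbf 1\{|Z_i-Z'_j|<h\}.$$
The couplings with $n\notin\Lambda$ contribute $o(1)$ to $\overline{\mathbb E}\Gamma_i$. Hence $\overline{\mathbb E}\Gamma_i\le\Delta+o(1)$.

We claim that $\overline{\mathbb E}\Theta_i\le\epsilon$. Under Q.4, $\Theta_i=0$ once $C_0\ge2K$. Otherwise, tile $\mathbb Z^s$ with boxes of side $\lceil\sigma\rceil$. Features closer than $h$ lie in equal or adjacent cells of side $h$. So by Cauchy–Schwarz and (11), for any two boxes, the expected number of pairs $(i,j)$ in their product with $|Z_i-Z_j'|<h$ is at most $C\sigma^s$. Summing over boxes with (9) gives $\overline{\mathbb E}\Theta_i\le Ce^{-c\ell/\sigma}$, which is at most $\epsilon$ for large $C_0$.

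It follows that $e_i=\Gamma_i+h^2\Theta_i$ satisfies $\overline{\mathbb E}e_i\le3\Delta$.

Let $\tau(i)$ minimize $|Z_i-Z_j'|$ over $|j-i|\le\ell$, and let $r_i$ be the minimum. Define
$$\rho_j=\min_{0<|j'-j|\le2\ell}|Z_j-Z_{j'}|,$$
and define $\rho_j'$ in the same way from $\mathbf X'$. By (10),
$$\mathbb P(\rho_j\le r)=\mathbb P(\rho'_j\le r)\le C\ell^sr^m.\tag{21}$$
By (20),
$$e_i\ge\sum_{|j-i|\le\ell}p(i,j)|Z_i-Z'_j|^2+h^2\sum_{|j-i|>\ell}p(i,j).$$
Every $j\ne\tau(i)$ in the first sum has $|Z_i-Z'_j|\ge\rho'_{\tau(i)}/2$. By (9) and (20), the indices other than $\tau(i)$ carry total mass at least $c|\tau(i)-i|/\ell$. Consequently
$$e_i\ge\min\{h,r_i\}^2,\qquad e_i\ge c\,\frac{|\tau(i)-i|}\ell\,\min\{h,\rho'_{\tau(i)}\}^2.\tag{22}$$

Let
$$\mathcal G=\{i\in\Lambda:\ r_i\le\epsilon^{1/4}h,\ \ \rho_i>2\epsilon^{1/4}h\}.$$
Two sites of $\mathcal G$ with the same image would be within $2\ell$ of each other and have features within $2\epsilon^{1/4}h$. This is excluded, so $\tau$ is injective on $\mathcal G$. Markov's inequality, (21), and (22) give
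$$\overline{\mathbb E}\,\mathbf 1_{i\notin\mathcal G}\le3\epsilon^{1/2}+C(\ell/\sigma)^s\epsilon^{m/4}\le C\epsilon^{1/8}.$$

The map $\tau$ is injective on $\mathcal G$ and moves sites by at most $\ell$. So for identically distributed nonnegative variables $\Phi_j$ and large $N$,
$$\overline{\mathbb E}\,\mathbf 1_{i\in\mathcal G}\Phi_{\tau(i)}\le2\,\mathbb E\Phi_0.\tag{23}$$
For $i\in\mathcal G$, (22) and $\ell^{-s/m}\le2h$ give
$$\frac{r_i^2}{b^2}\le\frac{e_i}\Delta,\qquad\frac{|\tau(i)-i|}k\le C\,\frac{e_i}\Delta\,\max\Big\{1,\frac{\ell^{-s/m}}{\rho'_{\tau(i)}}\Big\}^2.$$
By (21), $\Phi_j=\log^+(\ell^{-s/m}/\rho_j')$ has mean at most $C$. Taking logarithms and applying (23) proves (19). ∎

*Proof of the lower bounds in Theorem III.2.* Fix $\Delta>4D_\sigma(R)$. Along a sequence $N\to\infty$, there are messages with $H(U)\le(R+o(1))|\Lambda|$ whose posterior samples satisfy $\mathbb ED_\Lambda(\mathbf X,\mathbf X')\le\Delta$. It suffices to prove the lower bounds for $\Delta$. They are immediate if $\Delta>h^2/e$, so assume otherwise and adopt the notation of Lemma IV.3. We will show that
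$$e^{-R}\le CV,\qquad V:=b^d+k^sb^m=\Delta^{d/2}+(\ell^{2s/m}\Delta)^{s+m/2}.\tag{24}$$

The idea is to predict $X_i$ by searching $\mathbf X'$ for patches that agree with the part of $Z_i$ already seen. For $t\in\{1,2,4,\dots\}$, let
$$\mathcal C_i(t)=\{j:\ |j-i|\le tk,\ \ |Z_j'^{-}-Z_i^-|\le tb\}.$$
Let $g_{i,t}$ be the uniform density on the union of the balls in $\mathbb R^d$ of radius $tb$ centered at the $X_j'$ with $j\in\mathcal C_i(t)$. Set $g_{i,t}=0$ if the list is empty. Then
$$g_i=\tfrac12\mathbf 1_{[0,1]^d}+\sum_t\frac{g_{i,t}}{4t}$$
has integral at most one and depends only on $(Z_i^-,\mathbf X')$.

Let $\mathcal P_i$ consist of $X_{\Lambda^c}$ and the samples that precede $i$. The conditional density of $X_i$ given $\mathcal P_i$ is at most $K$. The chain rule and the nonnegativity of relative entropy therefore give
$$H(U)\ge\sum_{i\in\Lambda}I(X_i;\mathbf X'\mid\mathcal P_i)\ge\sum_{i\in\Lambda}\big(\mathbb E\log g_i(X_i)-\log K\big).\tag{25}$$

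To bound the list sizes, define
$$M_j(t)=\big|\{j':\ |j'-j|\le2tk,\ \ |Z_{j'}'^{-}-Z_j'^{-}|\le2tb\}\big|.$$
By (10),
$$\mathbb EM_j(t)\le1+C(tk)^s(tb)^{m-d}\le Ct^{s+m}V/b^d.$$
Thus $\Phi_j=(b^d/V)\sum_tt^{-(s+m+1)}M_j(t)$ has mean at most $C$.

For $i\in\mathcal G$, let $t_i$ be the least $t$ with $|Z_i-Z'_{\tau(i)}|\le tb$ and $|\tau(i)-i|\le tk$. Then $\tau(i)\in\mathcal C_i(t_i)$, and $X_i$ lies in the support of $g_{i,t_i}$. The triangle inequality gives $|\mathcal C_i(t_i)|\le M_{\tau(i)}(t_i)$. Hence
$$\frac1{g_i(X_i)}\le Ct_i\,(t_ib)^dM_{\tau(i)}(t_i)\le C\,t_i^{s+m+d+2}\,V\,\Phi_{\tau(i)}.$$
For $i\notin\mathcal G$, we use $g_i(X_i)\ge1/2$. Substitute these bounds into (25), and apply (19), (23), and $\log\Phi\le\Phi$. This gives
$$R\ge\log(1/V)-C\epsilon^{1/8}\log^+(1/V)-C.$$
Since $V\ge(\epsilon/4)^{s+m/2}$, the middle term is bounded, and (24) follows.

One of the two terms of $V$ is at least $ce^{-R}$. Thus either
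$$\Delta\ge ce^{-2R/d}\qquad\text{or}\qquad\Delta\ge c\,\ell^{-2s/m}e^{-2R/(m+2s)}.$$
Under Q.4 this is the lower bound in (5). Without Q.4, the second alternative reads $\epsilon\log^{2s/m}(1/\epsilon)\ge ce^{-2R/(m+2s)}$. Its left side is at most $C\sqrt\epsilon$, so $\log(1/\epsilon)\le CR$. Hence $\ell\le C\sigma R$, which gives (6). ∎

### D. Converse – Low Rates

For a signed measure $\xi$ of total mass zero, let $\|\xi\|$ be the supremum of $\int f\,d\xi$ over 1-Lipschitz $f$. For probability measures, $\|\mu-\nu\|\le W_2(\mu,\nu)$.

We use the Ajtai–Komlós–Tusnády theorem [11], [13] in the following form. If $z_1,\dots,z_M$ are independent with the uniform law $u$ on a square of side $r$, then
$$\mathbb E\Big\|\sum_{i=1}^M(\delta_{z_i}-u)\Big\|\ge cr\sqrt{M\log M}.\tag{26}$$

*Proof of the lower bound in Theorem III.1.* Put $T=\min\{\sigma^s,1/R\}$. By Theorem III.2, $D_\sigma(R)\ge D_\sigma(1)\ge ch^2$. This settles the case $m\ge3$ and the case of bounded $T$. So assume that $m\le2$ and that $T$ exceeds a large constant. Consider a sequence of codes with rate at most $R+o(1)$ and distortion at most $D_\sigma(R)+o(1)$.

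Let $\gamma\le1/4$ be a constant to be chosen. The constants below do not depend on $\gamma$ until it is fixed. Let $r$ be the power of two for which
$$T_1:=\sigma^sr^m\in(2^{-m}\gamma T,\ \gamma T].$$
Choose a family $\mathcal Q$ of $(2r)^{-m}$ cells of side $r$ at mutual distance at least $r$.

*Side information.* Let $\mathcal S$ be the intersection of $\Lambda$ with a fixed sublattice, sparse enough that the sets $i+A$ for $i\in\mathcal S$ are more than $K+\operatorname{diam}A$ apart. Condition on the samples outside $\mathcal S+A$. By S.1 and S.2, the $Z_i$ with $i\in\mathcal S$ are then independent, with densities $p_i\ge p_*:=K^{-|A|}$.

If $Z_i$ lies in a cell $Q_i\in\mathcal Q$, declare $i$ *hidden* with probability $p_*/p_i(Z_i)$, independently for each $i\in\mathcal S$. Let $\mathcal F$ record the hidden sites, their cells, and all samples outside the hidden patches. This construction has two properties.

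- Independently, each $i\in\mathcal S$ is hidden in any given $Q\in\mathcal Q$ with probability $p_*r^m$.
- Given $\mathcal F$, the hidden patches are independent and uniform on their cells.

Let $\bar Y_n=\mathbb E[Y_n\mid\mathcal F]$ and $\tilde Y_n=\mathbb E[Y_n\mid\mathcal F,U]$. Since $\hat Y_n$ is a function of $U$, Jensen's inequality gives $\mathbb E\|\tilde Y_n-\hat Y_n\|\le\mathbb E\|Y_n-\hat Y_n\|$. Therefore
$$\overline{\mathbb E}\|Y_n-\bar Y_n\|\le2\sqrt{D_\sigma(R)}+\overline{\mathbb E}\|\tilde Y_n-\bar Y_n\|+o(1).\tag{27}$$

*The effect of the message.* For hidden $i$, let $v_i$ be the total variation distance between the laws of $Z_i$ given $(\mathcal F,U)$ and given $\mathcal F$. Put $v_i=0$ at all other sites. By conditional independence, the corresponding relative entropies have expected sum at most $H(U)$. Pinsker's inequality and Cauchy–Schwarz give $\overline{\mathbb E}v_i\le\sqrt R+o(1)$.

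Any feature overlaps at most one hidden patch. Given $\mathcal F$, it is a function of that patch, with range of diameter at most $\sqrt m\,r$. Each hidden patch overlaps at most $|A|^2$ features. Thus $\sum_n\|\tilde Y_n-\bar Y_n\|\le Cr\sum_iv_i$. Since $R\le1/T\le\gamma/T_1$,
$$\overline{\mathbb E}\|\tilde Y_n-\bar Y_n\|\le Cr\sqrt{\gamma/T_1}+o(1).\tag{28}$$

*The remaining fluctuation.* Fix $n$ at distance more than $c_0\sigma$ from $\Lambda^c$. For $a=1,\dots,m$, let $E_a$ integrate out the $a$th coordinates of all hidden patches, given $\mathcal F$.

The operator $\prod_a(I-E_a)$ increases expected norms by a factor of at most $2^m$. It annihilates $\bar Y_n$. It also annihilates $\delta_{Z_i}$ when $i$ is not hidden, since such a feature contains fewer than $m$ hidden coordinates. For hidden $i$, it maps $\delta_{Z_i}$ to
$$\xi_i=\bigotimes_{a=1}^m(\delta_{Z_{i,a}}-u_{i,a}),$$
where $u_{i,a}$ is uniform on the $a$th side of $Q_i$.

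Given $\mathcal F$, the $\xi_i$ are independent and centered. So $\mathbb E\|\sum_iw_i\xi_i\|$ is convex in each $w_i$ and minimized at $w_i=0$, and is therefore nondecreasing for $w_i\ge0$. Let $I_Q$ be the set of hidden $i$ with $Q_i=Q$ and $|i-n|\le c_0\sigma$. By (8),
$$\mathbb E\|Y_n-\bar Y_n\|\ge c\sigma^{-s}\,\mathbb E\Big\|\sum_{Q\in\mathcal Q}\sum_{i\in I_Q}\xi_i\Big\|\ge c\sigma^{-s}\sum_{Q\in\mathcal Q}\mathbb E\Big\|\sum_{i\in I_Q}\xi_i\Big\|.$$
For the last step, take an optimal test function on each $Q$, normalized to vanish at its center. Because the cells are separated by $r$, these functions together extend to a single $C$-Lipschitz function.

Given $|I_Q|=M$ with $M$ large, the norm in the last sum has mean at least $cr\sqrt M(\log M)^{(m-1)/2}$. For $m=1$, this follows by testing with $f(x)=x$ and applying the central limit theorem.

For $m=2$, write the uniform law on $Q$ as $u_1\otimes u_2$. Then
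$$\xi_i=(\delta_{Z_i}-u_1\otimes u_2)-(\delta_{Z_{i,1}}-u_1)\otimes u_2-u_1\otimes(\delta_{Z_{i,2}}-u_2).$$
In one dimension, $\|\cdot\|$ is the $L^1$ norm of the CDF. So after summing over $i$, each of the last two terms has expected norm at most $r\sqrt M$. The claim now follows from (26).

The count $|I_Q|$ is binomial with mean at least $cT_1$. For large $T_1$, it exceeds half its mean with probability at least $1/2$. Summing over $\mathcal Q$ gives
$$\overline{\mathbb E}\|Y_n-\bar Y_n\|\ge c\,r\,T_1^{-1/2}(\log T_1)^{(m-1)/2}-o(1).\tag{29}$$

Fix $\gamma$ so that the main term of (28) is at most half that of (29). Since $T$ is large, so is $T_1$. Letting $N\to\infty$ in (27) gives
$$D_\sigma(R)\ge c\,\frac{r^2}{T_1}(\log T_1)^{m-1}=c\,\sigma^{-2s/m}\,T_1^{2/m-1}(\log T_1)^{m-1}\ge c\,\sigma^{-2s/m}F_m(T).\qquad∎$$

### E. Sandwich Argument for General Features

Suppose the features are $\phi(Z_n)$, where $\phi$ maps $[0,1]^m$ into a Euclidean space of any dimension and
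$$c|z-z'|\le|\phi(z)-\phi(z')|\le C|z-z'|.$$
Examples include injective linear filter banks, and any Lipschitz network whose output is concatenated with the patch itself.

As in the sandwich argument of [8], we compare costs one coupling at a time. The map $\phi$ puts the couplings of $(Y_n,\hat Y_n)$ in bijection with those of their images, and it multiplies each cost by a factor between $c^2$ and $C^2$. The results of Section III therefore hold for these features, with $m$ still equal to $d|A|$.

## Appendix: Proof of Lemma IV.2

Let $W=W_2(\mu,\nu)$ and let $\pi$ be an optimal coupling. By Kantorovich duality [19, Thm. 5.10], there are continuous functions $\varphi,\tilde\varphi$ on $[0,1]^m$ with
$$\varphi(x)=\min_{y\in[0,1]^m}\{|x-y|^2+\tilde\varphi(y)\},$$
such that $y$ attains the minimum for $\pi$-almost every $(x,y)$. Call any minimizer a *target* of $x$. Taking $y=x$ shows that $\varphi\le\tilde\varphi$, so
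$$W^2=\int\varphi\,d\mu-\int\tilde\varphi\,d\nu\le\int\varphi\,d(\mu-\nu).$$

On each cell $Q$ of side $h$, let the function $G$ equal the supremum of $|x-y|$ over $x\in Q$ and targets $y$ of $x$. The function $\varphi$ is Lipschitz, and $\nabla\varphi(x)=2(x-y)$ at interior points of differentiability. Hence $|\nabla\varphi|\le2G$ almost everywhere, and $\varphi$ varies by at most $ChG$ on each such cell.

*Step 1: $W^2\le C\|G\|_2\,\mathcal E$.* Let $\bar\varphi$ be the average of $\varphi$ over cells of side $h$. By Cauchy–Schwarz,
$$\int(\varphi-\bar\varphi)\,d(\mu-\nu)\le Ch\sum_QG(Q)\,|\mu-\nu|(Q)\le C\|G\|_2\,\mathcal E.$$

Let $f$ equal $h^{-m}(\mu-\nu)(Q)$ on each cell $Q$ of side $h$. Its cosine coefficients are $f_j=\int\psi_j\,d(\mu-\nu)$, and $f_0=0$. The coefficients of $\varphi$ satisfy $\sum_j|j|^2\varphi_j^2\le\|\nabla\varphi\|_2^2$. Therefore
$$\int\bar\varphi\,d(\mu-\nu)=\int\varphi f\,dx\le\|\nabla\varphi\|_2\Big(\sum_{j\in\mathcal J}\frac{f_j^2}{|j|^2}+h^2\|f\|_2^2\Big)^{1/2}\le2\|G\|_2\,\mathcal E.$$

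*Step 2: $\|G\|_2\le C(W+\mathcal H)$.* If $y$ and $y'$ are targets of $x$ and $x'$, then adding the two minimality inequalities gives
$$(y'-y)\cdot(x'-x)\ge0.$$

Let $r\ge h$ be a power of two and put $t=4\sqrt m\,r$. Suppose $x$ has a target $y$ with $|y-x|\ge4t$, and let $v=(y-x)/|y-x|$. The point $x+tv$ lies in $[0,1]^m$ by convexity. Let $Q'$ be the cell of side $r$ that contains it.

Every $x'\in Q'$ satisfies $|x'-x-tv|\le t/4$. So for any target $y'$ of $x'$,
$$(y'-x')\cdot(x'-x)\ge(y-x)\cdot(x'-x)-|x'-x|^2\ge3t^2-\tfrac{25}{16}t^2.$$
Since $|x'-x|\le5t/4$, this gives $|y'-x'|\ge t\ge r$. Thus $\pi$ moves all of the mass in $Q'$ by at least $r$. It follows that either $Q'$ is deficient or
$$|Q'|\le\eta^{-1}\,\pi\{(x',y'):\ x'\in Q',\ |x'-y'|\ge r\}.$$

Every point at which $G>4t$ lies within $Cr$ of such a cell $Q'$. Hence
$$\big|\{G>16\sqrt m\,r\}\big|\le C\,\pi\{|x-y|\ge r\}+C\sum_{\substack{Q\text{ deficient}\\ \text{of side }r}}|Q|.$$
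Multiplying by $r^2$ and summing over powers of two $r\ge h$ gives $\|G\|_2^2\le C(W^2+\mathcal H^2)$.

The two steps yield $W^2\le C\mathcal E(W+\mathcal H)$. Since $C\mathcal EW\le\frac12W^2+\frac12C^2\mathcal E^2$, the lemma follows. ∎
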